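# Model Selection in Graph and Linear Contextual Bandits at an Additive Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear bandits in which the agent holds $M$ candidate models and does not know which one fits. The candidates may be user graphs, Laplacians, degrees of smoothing or arbitrary feature maps. For $K$ arms and any context sequence fixed in advance, we give a polynomial-time algorithm with regret $\tilde O(K\sqrt T+\sqrt{p_\star T})$, where $p_\star$ is the dimension of the smallest correct model. The second term is the minimax rate when that model is known. The models need not be nested, the contexts need not be diverse, and the dependence on $M$ is polylogarithmic. We prove that the additive term $K\sqrt T$ is unavoidable when $M\ge K$, and we determine the whole trade-off between additive and multiplicative overhead, up to logarithms. The upper bound extends to misspecified models and to arms in $\mathbb R^d$. For multi-user bandits it selects the graph, the Laplacian and the amount of smoothing at an additive cost of $\tilde O(d\sqrt T)$.

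## 1 Introduction

A bandit agent repeatedly picks an arm and sees the payoff of that arm alone. If the mean payoffs of $K$ arms are linear in known features of dimension $p$, the optimal regret over $T$ rounds is $\tilde\Theta(\sqrt{pT})$ (Auer, 2002; Chu et al., 2011).

When many users are served, a graph on the users can supply such features. Preferences that vary slowly along edges have few effective parameters, and Laplacian regularization exploits this (Cesa-Bianchi et al., 2013; Yang, Dong and Toni, 2020).

The gain depends on choices made before any payoff is seen: which graph to use, which Laplacian, and how strongly to smooth. Yang et al. argue for one particular Laplacian, use a confidence radius that depends on the unknown preferences, and leave open how to proceed when the graph is not given.

These are instances of *model selection*: can an agent do as well as if it had been told the right model? The difficulty is that a small model prescribes little exploration, perhaps too little to reveal that it is wrong. Foster et al. (2019, 2020a) posed this question for contextual bandits. For linear models we answer it as follows.

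- **The known-model rate is attainable at an additive cost.** Our algorithm **CapSelect** has regret $\tilde O(K\sqrt T+\sqrt{p_\star T})$. Model selection is therefore free, up to logarithms, whenever $p_\star\ge K^2$.
- **The cost is optimal.** For every $C\in[\sqrt K,K]$, the algorithm can achieve $\tilde O(C\sqrt T+(K/C)\sqrt{p_\star T})$. With $K$ candidate models, no algorithm improves this trade-off by more than logarithmic factors, even for i.i.d. contexts.
- **No candidate has to be exact.** The general bound is an oracle inequality with an approximation term. It yields a graph bandit algorithm that needs neither a trusted graph nor a smoothness constant.

## 2 Related work

Work on bandit model selection follows two approaches: (i) combining base algorithms and (ii) testing for misspecification.

Combining methods (Agarwal et al., 2017; Cutkosky et al., 2020) need no diversity of contexts. For nested linear models with finitely many arms they give regret $\tilde O(p_\star\sqrt T)$, which loses a factor $\sqrt{p_\star}$.

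Testing methods have a better dependence on the dimension. Foster et al. (2019) obtain $\tilde O(p_\star^{1/3}T^{2/3})$ and $\tilde O(T^{3/4}+\sqrt{p_\star T})$, with factors of $K$ suppressed, for i.i.d. contexts with well-conditioned covariance. Chatterji et al. (2020) reach a $\sqrt T$ rate when the features of every arm are diverse. For a model of known dimension, Foster and Rakhlin (2020) and Foster et al. (2020b) handle misspecification.

Some overhead is known to be necessary. Marinov and Zimmert (2021) rule out free model selection for general policy classes. Zhu and Nowak (2022), building on Lattimore (2015), rule it out for linear bandits with many arms.

On the graph side, GOB.Lin (Cesa-Bianchi et al., 2013), spectral bandits (Valko et al., 2014), GraphUCB (Yang et al., 2020) and Laplacian kernelized bandits (Wu and Amini, 2026) all work with one given graph.

The closest work is Muthukumar and Krishnamurthy (2022). They ask for a single algorithm with regret $\sqrt{KT}$ on context-free instances and $(\sqrt K+\sqrt p)\sqrt T$ on linear ones. Without diversity they obtain a rate slower than $\sqrt T$, for i.i.d. contexts. In comparison:

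- We attain their target with $K\sqrt T$ in place of $\sqrt{KT}$, without diversity.
- We allow any fixed context sequence and polynomially many non-nested, misspecified models.
- We show that $K\sqrt T$ is the correct price in this generality.

Several ingredients are borrowed. Elimination in independent layers is due to Auer (2002). Foster et al. (2019), following Kong and Valiant (2018), exploited the fact that loss differences in dimension $p$ can be estimated from about $\sqrt p$ labels. Queries driven by leverage appear in Cesa-Bianchi et al. (2009), and reweighting to cap leverage in Cohen et al. (2015) and He et al. (2022). Our scores follow Goldenshluger and Lepski (2011), and our random tie-breaking is analysed like the marking algorithm of Fiat et al. (1991). The main new ingredient is the estimator of Section 4, whose bias is both small and measurable from bandit data.

## 3 Setting

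Let $T,m\ge2$. Before play, the environment fixes the following for each round $t\le T$:

- a nonempty set $\mathcal D_t$ of at most $m$ arms in the unit ball of $\mathbb R^d$;
- a vector $\theta_t\in\mathbb R^d$ with $|x^\top\theta_t|\le1$ for all $x\in\mathcal D_t$;
- for each model $g\in\{1,\dots,M\}$, a matrix $\Phi_{g,t}\in\mathbb R^{p_g\times d}$.

In round $t$ the agent sees $\mathcal D_t$ and all the $\Phi_{g,t}$. It picks $x_t\in\mathcal D_t$ and receives $y_t=x_t^\top\theta_t+\eta_t(x_t)$. Each $\eta_t(x)$ is centered and 1-sub-Gaussian, and the noise is independent across rounds. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathcal D_t}x^\top\theta_t-x_t^\top\theta_t\Big).$$
Random contexts that do not react to the agent are covered by conditioning on them.

Model $g$ asserts that $\theta_t\approx\Phi_{g,t}^\top w$ for some fixed $w$. We measure its size and its fit by
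$$\Gamma_g(t)=1+\log\det\Big(I+\sum_{s\le t}\Phi_{g,s}\Phi_{g,s}^\top\Big),\qquad E_g=\min_w\Big\{\|w\|^2+\sum_{t\le T}\|\theta_t-\Phi_{g,t}^\top w\|^2\Big\},\tag{1}$$
and write $\Gamma_g=\Gamma_g(T)$. The agent knows nothing about $E_g$.

In the **$K$-armed** special case, $d=m=K$, the arms are the standard basis vectors, and the columns of $\Phi_{g,t}$ are their features. In the **multi-user** special case, $\theta_t$ is the preference vector of the user served in round $t$.

We write $a\lesssim b$ for $a\le c\log^c(2dMT)\,b$, with $c$ an absolute constant. For matrices, $\|\cdot\|$ is the operator norm and $W^+$ is the pseudoinverse.

## 4 Leverage-Capped Estimator

Fix an accuracy $\epsilon\in(0,1/2]$. Fix also a *stream*: a deterministic set of rounds, each with a nonempty set $A_t\subseteq\mathcal D_t$, revealed online. The goal is to predict all mean payoffs in $A_t$ within $\epsilon$ in most rounds, while sampling in few rounds.

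**Normalization.** By the theorem of Kiefer and Wolfowitz (1960), there is a distribution $\pi$ on $A_t$ such that $W=d\sum_x\pi(x)xx^\top$ has range $\operatorname{span}A_t$ and $x^\top W^+x\le1$ on $A_t$. Put
$$\Sigma=\big(2W(I+W)^{-1}\big)^{1/2}.$$
A *probe* draws $x\sim\pi$, plays it, and returns $Y_t=d\,\Sigma W^+x\,y_t$. Within the stream we replace $x,\theta_t,\Phi_{g,t}$ by $\Sigma^+x,\ \Sigma\theta_t,\ \Phi_{g,t}\Sigma$. The symbols $\Gamma_g$ and $E_g$ keep their original values.

**Lemma 1.** *After this replacement the mean payoffs are unchanged, and*
$$\|x\|\le1\ \text{on }A_t,\qquad\|\theta_t\|^2\le2d,\qquad\mathbb EY_t=\theta_t,\qquad\mathbb EY_tY_t^\top\preceq4dI.$$
*The log-determinant and the minimum in (1), recomputed over any set of stream rounds up to $t$, are at most $2\Gamma_g(t)$ and $2E_g$ respectively.*

*Proof.* See Appendix A.

**Choosing arms to sample.** For $B\succ0$ and $a\ge0$, the routine $\mathrm{List}(B,a)$ sets $\tilde B=(B^{-1}+2I)^{-1}$ and starts from an empty matrix $X$. While some $x\in A_t$ satisfies $x^\top(\tilde B+XX^\top)^{-1}x>a+3$, it appends $x$ to $X$ as a column. It returns $X\in\mathbb R^{d\times h}$. The list is short if $B$ is deficient in only a few directions. Let $J=\lfloor\log_2(dT)\rfloor+1$.

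**Lemma 2.** *Suppose $B\succeq I/(dT)$ and $B^{-1}=G+H$, where $G,H\succeq0$, $\operatorname{rank}H\le r\le d$, and $x^\top Gx\le a\le5J$ on $A_t$. Then $h\lesssim r$, and $Q=X(I+X^\top X)^{-1}X^\top$ satisfies $x^\top(B+Q)^{-1}x\le a+5$ on $A_t$.*

*Proof.* See Appendix B.

**The cascade.** Fix a model $g$ and a starting round $t_0$, and write $\Phi_t=\Phi_{g,t}$. The cascade consists of $J$ ridge regressions, called *levels*. Level $j$ keeps a matrix $V_j$ and a vector $b_j$, initially $I$ and $0$. Its leverage cap and sampling rate are
$$\ell_j=\frac{2^{j-1}}{dT}\le1,\qquad\rho_j=\kappa\ell_j,\qquad\text{where }\ \kappa=\frac{c_0J\log(2mMT)}{\epsilon^2}$$
and $c_0$ is a large absolute constant. Let $f_j(s)=\min\{1,\sqrt{\ell_j/s}\}$, with $f_j(0)=1$.

In each stream round $t\ge t_0$, set $B=\ell_1I$ and do the following for $j=1,2,\dots$

1. Compute $X=\mathrm{List}(B,5(j-1))$, with $h_j$ columns.
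2. If $h_j=0$, stop and call the round *covered*. If $\rho_jh_j>1/(2J)$, stop and call it *uncovered*.
3. Otherwise level $j$ is *active*. Put $N^0=(I+X^\top X)^{-1/2}X^\top$ and
$$S=N^0\Phi_t^\top V_j^{-1}\Phi_t(N^0)^\top,\qquad F_j=f_j(S)(I+X^\top X)^{-1/2},\qquad N_j=F_jX^\top.$$
Add $N_j^\top N_j$ to $B$.

Since $\rho_J>1$, the loop stops by $j=J$. Let $B_t$ be the final value of $B$, and put $N_j=0$ for inactive levels. In a covered round the estimate is
$$\hat\theta_t=B_t^{-1}\sum_jN_j^\top N_j\Phi_t^\top V_j^{-1}b_j.$$

Whether or not the round is covered, the cascade then draws at most one pair $(j,i)$ with $j$ active and $i\le h_j$. Each pair has probability $\rho_j$, and these probabilities sum to at most $1/2$. If $(j,i)$ is drawn, the cascade plays the $i$-th arm listed at level $j$ and adds $\rho_j^{-1}y_t\Phi_tN_j^\top F_je_i$ to $b_j$. Finally, whatever was drawn, it adds $\Phi_tN_j^\top N_j\Phi_t^\top$ to each $V_j$.

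Thus each level shrinks the directions in which its leverage exceeds the cap, and leaves them to a level that samples twice as often. All the matrices are independent of the payoffs and the draws.

We add a subscript $t$ for values in round $t$, with $V_{j,t}$ taken before the update. The mean of $\hat\theta_t$ is $\bar\theta_t=\sum_sP_{ts}\theta_s$, where
$$P_{ts}=B_t^{-1}\sum_jN_{j,t}^\top N_{j,t}\Phi_t^\top V_{j,t}^{-1}\Phi_sN_{j,s}^\top N_{j,s}$$
if $t_0\le s<t$ and $t$ is covered, and $P_{ts}=0$ otherwise. Let $\mathbf P$ be this block matrix, and let $\vartheta$ stack the $\theta_t$ over the stream.

**Lemma 3.** *Consider the stream rounds in $[t_0,t_1]$, and let $\Gamma=\Gamma_g(t_1)$. Let $\mathbf B$ be block diagonal, with blocks $B_t$ on the covered rounds of this interval and zero elsewhere.*

*(a) In covered rounds, $\|B_t\|\le J+1$, and $x^\top B_t^{-1}x\le5J$ on $A_t$.*

*(b) The number of uncovered rounds plus the sum of all sampling probabilities is $\lesssim\kappa\Gamma$.*

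*(c) $\|\mathbf B^{1/2}(I-\mathbf P)\vartheta\|^2\le4JE_g+2$.*

*(d) $\|\mathbf B^{1/2}\mathbf P\|\lesssim1$, $\ \|\mathbf B^{1/2}\mathbf P\|_F^2\lesssim\Gamma$, and $\sum_{s,t}\|(\mathbf B^{1/2}\mathbf P)_{ts}\theta_s\|^2\lesssim\Gamma$.*

*(e) For covered $t$ and $x\in A_t$, $\Pr\big(|x^\top(\hat\theta_t-\bar\theta_t)|>\epsilon/2\big)\le(2mMT)^{-4}$.*

*Proof.* See Appendix C.

**Remark 1.** The last bound in (d) is the reason for capping. One payoff per round cannot reveal terms that are quadratic in a single $\theta_s$. For ordinary ridge regression such terms can total $d\Gamma$, which would put a factor $\sqrt d$ into our regret bound.

### 4.1 Construction of Model Scores

Fix $q\in[T^{-1/2},1]$ and put $v=d/q$. There are $n_0=2\lceil c_0\log(2MT)\rceil+1$ *testers*. Independently across rounds, each tester owns the round with probability $1/(2n_0)$, and otherwise the cascade owns it. A tester that owns a round probes with probability $q$.

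Let $Y^i_t=(2n_0/q)Y_t$ if tester $i$ probes in round $t$, and $Y_t^i=0$ otherwise. Let $Y^i$ stack these vectors. For a symmetric block matrix $H$, define
$$Z(H)=\operatorname{median}_{i\le n_0}\,(Y^i)^\top HY^i.$$

**Lemma 4.** *If $H$ is fixed and its diagonal blocks are zero, then with probability at least $1-(2MT)^{-4}$,*
$$|Z(H)-\vartheta^\top H\vartheta|\lesssim v\|H\|_F+\sqrt v\,\|H\vartheta\|.$$

*Proof.* See Appendix D.

Take models $g,g'$ and stream rounds $t_0\le t_1$. Consider their cascades started at $t_0$, with primes marking the objects of $g'$. Let $\mathbf G$ be block diagonal, with $G_t=(B_t^{-1}+B_t'^{-1})^{-1}$ on the rounds of $[t_0,t_1]$ covered by both cascades, and zero elsewhere. Put
$$\mathbf R=\mathbf G^{1/2}(I-\mathbf P),\quad\mathbf R'=\mathbf G^{1/2}(I-\mathbf P'),\quad L=\|\mathbf R\vartheta\|^2,\quad L'=\|\mathbf R'\vartheta\|^2.$$
So $L$ and $L'$ are the squared biases of the two cascades in a common norm.

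Let $H^\circ$ be $\mathbf R^\top\mathbf R-\mathbf R'^\top\mathbf R'$ with its diagonal blocks set to zero, and let $Z_{g,g'}^{t_0,t_1}=Z(H^\circ)$. This statistic is available after round $t_1$, even if neither cascade has played an arm. Define
$$\operatorname{pen}_g(t)=\Lambda\Big(\Gamma_g(t)+v\sqrt{\Gamma_g(t)}\Big),$$
where $\Lambda=c_1\log^{c_1}(2dMT)\ge4J$ and $c_1$ is a sufficiently large absolute constant.

**Lemma 5.** *With probability at least $1-1/T$, for all $g,g',t_0,t_1$,*
$$\big|Z_{g,g'}^{t_0,t_1}-(L-L')\big|\le\tfrac12(L+L')+\operatorname{pen}_g(t_1)+\operatorname{pen}_{g'}(t_1).$$

*Proof.* See Appendix E.

The *score* of model $g$ after round $t$ is
$$s_g(t)=\operatorname{pen}_g(t)+\max_{g',\ t_0\le t_1\le t}\Big(Z_{g,g'}^{t_0,t_1}-\operatorname{pen}_{g'}(t_1)\Big)_+,\tag{2}$$
where an empty maximum is zero. Scores are at least 1 and never decrease.

## 5 Algorithms

A *layer* combines the cascade with the testers. In each round that it receives, it either *claims* the round by playing an arm, or returns predictions.

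> **Algorithm 1: Layer$(\epsilon,q)$**
>
> Draw a uniformly random order of the models. On receiving round $t$ with arm set $A_t$:
>
> 1. Normalize as in Section 4.
> 2. Among the models minimizing $\lceil\log_2s_g(t-1)\rceil$, select the first in the random order. If the selection is new or has changed, start a fresh cascade for it.
> 3. Compute the levels of the selected cascade.
> 4. Draw $\omega_t$ uniformly from $[0,1]$. The cascade's pairs $(j,i)$ occupy disjoint subintervals of $[0,1/2]$ of length $\rho_j$. The testers own equal parts of $(1/2,1]$.
> 5. If a pair is drawn or a tester probes, play the requested arm. Otherwise, if the round is uncovered, play any arm of $A_t$. Otherwise return $\hat\mu(x)=x^\top\hat\theta_t$ for $x\in A_t$.
> 6. Update the cascade and all scores.

> **Algorithm 2: CapSelect$(C)$, for $C\ge1$**
>
> Let $\epsilon_k=2^{-k}$. For each $k\ge1$ with $\epsilon_k\ge C/\sqrt T$, create an independent Layer$\big(\epsilon_k,\ C/(\epsilon_k\sqrt T)\big)$. In round $t$, set $A=\mathcal D_t$ and visit the layers in order:
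>
> 1. Give $A$ to layer $k$. If it claims the round, the round ends.
> 2. Otherwise keep only the arms of $A$ with $\hat\mu(x)\ge\max_{x'\in A}\hat\mu(x')-2\epsilon_k$.
>
> If no layer claims the round, play any remaining arm.

A layer uses only the payoffs of rounds that it claims. The Kiefer–Wolfowitz design is a standard convex program. Everything else takes a number of arithmetic and spectral operations polynomial in $T,M,m,d$ and $\max_gp_g$.

## 6 Analysis

A layer *errs* in a round if it returns a prediction that is off by more than $\epsilon$.

**Lemma 6.** *Let $\star$ be any model with $\Gamma_\star+E_\star\le T$. On any deterministic stream, the expected number of rounds that Layer$(\epsilon,q)$ claims or errs in is*
$$\lesssim qT+\frac{(\Gamma_\star+E_\star)\log m+(d/q)\sqrt{\Gamma_\star}}{\epsilon^2}.$$

*Proof.* See Appendix F.

### 6.1 Regret Upper Bound

**Theorem 1.** *For every $C\ge1$, CapSelect$(C)$ satisfies*
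$$R_T\lesssim C\sqrt T+\min_g\Big\{\sqrt{T(\Gamma_g+E_g)\log m}+\frac dC\sqrt{T\Gamma_g}\Big\}.$$
*In particular, for $C=d$,*
$$R_T\lesssim d\sqrt T+\min_g\sqrt{T(\Gamma_g+E_g)\log m}.$$

**Corollary 1 ($K$ arms).** *Suppose all features have norm at most 1. Let $\varepsilon_g$ be the smallest uniform error with which model $g$ approximates the mean payoffs using a parameter of norm at most 1. Then CapSelect$(K)$ satisfies*
$$R_T\lesssim K\sqrt T+\min_g\Big\{\sqrt{p_gT}+\varepsilon_g\sqrt K\,T\Big\}.$$

**Corollary 2 (graphs).** *Suppose each round serves one of $n$ users, drawn independently and uniformly. Their preference vectors have norm at most 1 and form the rows of $\Theta$. The agent is given symmetric positive semidefinite matrices $\mathcal L_1,\dots,\mathcal L_{M_0}\in\mathbb R^{n\times n}$. With $M=nM_0$ models, CapSelect$(d)$ satisfies*
$$R_T\lesssim d\sqrt T+\sqrt{\log m}\ \min_{l,k}\Bigg\{\sqrt{dkT}+T\sqrt{\frac{\operatorname{tr}(\Theta^\top\mathcal L_l\Theta)}{n\,\lambda_{k+1}(\mathcal L_l)}}\Bigg\}.$$
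*Here eigenvalues are in increasing order, $\lambda_{n+1}=\infty$, and $k\in\{1,\dots,n\}$ ranges over the values with $\lambda_{k+1}>0$.*

*Proof.* See Appendix G for all three statements.

### 6.2 Regret Lower Bound

**Theorem 2.** *Let $K\ge2$, $b\ge1$ and $T\ge20$. There is a $K$-armed problem with i.i.d. contexts, standard Gaussian noise and $K$ models with features of norm at most 1, for which the following holds. The first model has dimension 1 and the others have dimension $b+1$. For any algorithm, let $R_0$ be its worst regret over instances realized by the first model, and $R_1$ its worst regret over instances realized by any model, with parameters of norm at most 1. Then, for an absolute constant $c>0$,*
$$R_1\ge c\min\Big\{\frac T{\sqrt b},\ \frac{K\sqrt b\,T}{R_0\log T}\Big\}.$$

*Proof.* See Appendix H.

**Remark 2 (the trade-off is tight).** Suppose an algorithm guarantees regret $A\sqrt T+\alpha\sqrt{p_\star T}$, with $A\ge0$ and $\alpha\ge1$. Take $b=K^2$ and $T\ge K^6$. Then $R_0\le(A+\alpha)\sqrt T$ and $R_1\le(A+2\alpha K)\sqrt T$. If $A\le K$, Theorem 2 gives
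$$\alpha(A+\alpha)=\Omega(K/\log T),$$
and if $A>K$ this holds trivially. In particular, a polylogarithmic $\alpha$ forces $A=\tilde\Omega(K)$. Theorem 1 attains $(A,\alpha)=(C,K/C)$, up to logarithms, for every $C\in[\sqrt K,K]$.

### 6.3 Comparison with GraphUCB

Yang et al. (2020) state a network regret of $\tilde O(\Psi d\sqrt{nT})$ for GraphUCB, where $\Psi\to1$ as $T$ grows. Taking $k=n$ in Corollary 2 gives $d\sqrt T+\sqrt{dnT\log m}$ up to logarithms, however misleading the candidate graphs are.

A good candidate removes the polynomial dependence on $n$. For polynomially many arms we obtain, for example, the following rates.

- If preferences are constant on the $k$ components of some candidate graph, the regret is $\tilde O(d\sqrt T+\sqrt{dkT})$.
- If some candidate is a cycle along which neighbouring preferences differ by $O(1/n)$, the regret is $\tilde O(d\sqrt T+d^{1/3}T^{2/3})$.

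The candidate list may contain the combinatorial Laplacian, the normalized Laplacian, the degree-reweighted sum of squares in Eq. 1 of Yang et al., and powers of these. No choice among them is needed in advance.

## 7 Conclusion

Selecting among linear models under bandit feedback costs an additive $\tilde\Theta(K\sqrt T)$ over the known-model rate. The same algorithm chooses among user graphs, Laplacians and degrees of smoothing.

The lower bound uses $K$ non-nested models. It leaves open whether nested models allow the smaller price $\sqrt{KT}$, and whether the term $d\sqrt T$ in Corollary 2 can be reduced. The upper bound assumes contexts that do not react to the agent, and it is not designed for exponentially many candidates. We have not optimized the logarithmic factors or the running time, and we report no experiments.

## Appendix A

**Proof of Lemma 1.** We use the original coordinates. Every arm lies in the range of $\Sigma$, so $(\Sigma^+x)^\top\Sigma\theta_t=x^\top\theta_t$. Moreover,
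$$\|\Sigma^+x\|^2=\tfrac12\big(x^\top W^+x+\|x\|^2\big)\le1,\qquad\|\Sigma\theta_t\|^2\le2\theta_t^\top W\theta_t\le2d.$$
The probe has mean $\Sigma W^+W\theta_t=\Sigma\theta_t$. Since $\mathbb E[y_t^2\mid x]\le2$, its second moment is at most $2d\,\Sigma W^+\Sigma\preceq4dI$. The last claim follows from $\Sigma^2\preceq2I$ and from $\log\det(I+2D)\le2\log\det(I+D)$ for $D\succeq0$. ∎

## Appendix B

**Proof of Lemma 2.** Each appended column multiplies $\det(\tilde B+XX^\top)$ by more than $a+4$. Also, $\det(I+D_1+D_2)\le\det(I+D_1)\det(I+D_2)$ for $D_1,D_2\succeq0$. Hence
$$
\begin{aligned}
(a+4)^h&\le\det(I+X^\top\tilde B^{-1}X)\\
&\le\det\big(I+X^\top(G+2I)X\big)\det(I+X^\top HX)\le(a+3)^h(1+hdT)^r.
\end{aligned}
$$
The last step uses Hadamard's inequality and $\|H\|\le dT$. Taking logarithms gives
$$h\le(a+4)\,r\log(1+hdT).$$
Since $\log(1+s)\le\sqrt s$, this first yields $h\le(a+4)^2d^3T$. Substituting back gives $h=O(J^2r)$.

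Now let $U=XX^\top$, so that $Q=U(I+U)^{-1}$. For $x\in A_t$, put $\zeta=(\tilde B+U)^{-1}x$, $x_1=\tilde B\zeta$ and $x_2=U\zeta$. Then $x=x_1+x_2$. The stopping rule gives
$$x_1^\top B^{-1}x_1+2\|x_1\|^2+\zeta^\top U\zeta=x^\top(\tilde B+U)^{-1}x\le a+3.$$
Also,
$$x_2^\top Q^+x_2=\zeta^\top U\zeta+\|x_2\|^2\le\zeta^\top U\zeta+2+2\|x_1\|^2.$$
As $x_2$ lies in the range of $Q$, we conclude that
$$x^\top(B+Q)^{-1}x\le x_1^\top B^{-1}x_1+x_2^\top Q^+x_2\le a+5.\qquad∎$$

## Appendix C

**Proof of Lemma 3.** Note that $\|F_j\|\le1$ and $\|N_j\|\le1$.

*Step 1: one level.* Fix $j$ and omit it from the notation. Sums run over the rounds of $[t_0,t_1]$ in which this level is active. Put $\Psi_t=\Phi_tN_t^\top$. The matrix $\tilde S_t=\Psi_t^\top V_t^{-1}\Psi_t$ equals $S$ with its eigenvalues truncated at $\ell$. Let $r_t$ be the number of eigenvalues of $S$ that exceed $\ell$.

Round $t$ increases $\log\det V$ by $\log\det(I+\tilde S_t)\ge\frac12\operatorname{tr}\tilde S_t$. By Lemma 1,
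$$\ell\sum_tr_t\le\sum_t\operatorname{tr}\tilde S_t\le4\Gamma.\tag{3}$$

Let $\Omega_{ts}=\Psi_t^\top V_t^{-1}\Psi_s$ for $s<t$, and $\Omega_{ts}=0$ otherwise. Then
$$\|\Omega_{ts}\|\le\ell,\qquad\sum_s\Omega_{ts}\Omega_{ts}^\top\preceq\tilde S_t\preceq\ell I,\qquad\sum_t\Omega_{ts}^\top\Omega_{ts}\preceq2\ell I.\tag{4}$$
The first bound uses $V_t\succeq V_s$. The second uses $\sum_{s<t}\Psi_s\Psi_s^\top\preceq V_t$. For the third, the Woodbury identity and $\tilde S_t\preceq I$ give
$$V_t^{-1}\Psi_t\Psi_t^\top V_t^{-1}\preceq2\big(V_t^{-1}-(V_t+\Psi_t\Psi_t^\top)^{-1}\big).$$
The sum over $t>s$ telescopes to at most $2V_s^{-1}$.

For any sequence of vectors $z=(z_t)$, the vector $(\Omega z)_t$ is the ridge prediction of $z_t$. Write $\delta_t=z_t-(\Omega z)_t$. Including round $t$ increases the minimum of the ridge objective by
$$\min_u\big\{u^\top V_tu+\|\delta_t-\Psi_t^\top u\|^2\big\}=\delta_t^\top(I+\tilde S_t)^{-1}\delta_t\ge\tfrac12\|\delta_t\|^2.$$
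Summing this standard identity gives
$$\|z-\Omega z\|^2\le2\min_w\Big\{\|w\|^2+\sum_t\|z_t-\Psi_t^\top w\|^2\Big\}.\tag{5}$$
Taking $w=0$ shows that $\|\Omega\|\le1+\sqrt2$.

*Step 2: the lists.* We claim that whenever level $j$ is reached, Lemma 2 applies with $a=5(j-1)$ and $r=r_{j-1,t}$, where $r_{0,t}=d$. For $j=1$, take $G=0$.

Suppose the claim holds at an active level $j$. Then $G=(B+Q)^{-1}$ satisfies $x^\top Gx\le5j$ on $A_t$. The matrix
$$Q-N_j^\top N_j=(N^0)^\top\big(I-f_j(S)^2\big)N^0$$
is positive semidefinite with rank at most $r_{j,t}\le d$. The same is therefore true of $H=(B+N_j^\top N_j)^{-1}-G$. This proves the claim for level $j+1$.

Set $h_{j,t}=0$ when level $j$ is not reached. Lemma 2, inequality (3), and the identities $\ell_j=2\ell_{j-1}$ and $\ell_1dT=1$ give
$$\ell_j\sum_th_{j,t}\lesssim\Gamma\quad\text{for every }j.\tag{6}$$

Part (a) follows from $\|N_j\|\le1$ and from the condition for an empty list. By (6), $\sum_{j,t}\rho_jh_{j,t}\lesssim\kappa\Gamma$. This sum bounds the total sampling probability, and every uncovered round contributes at least $1/(2J)$ to it. This proves (b).

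*Step 3: combining levels.* Since $B_t=\ell_1I+\sum_jN_{j,t}^\top N_{j,t}$, all vectors $u_0,u_1,\dots$ satisfy
$$\Big\|B_t^{-1/2}\Big(\sqrt{\ell_1}\,u_0+\sum_{j\ge1}N_{j,t}^\top u_j\Big)\Big\|^2\le\sum_{j\ge0}\|u_j\|^2.\tag{7}$$
Put $z_{j,t}=N_{j,t}\theta_t$. In a covered round,
$$B_t(\theta_t-\bar\theta_t)=\ell_1\theta_t+\sum_jN_{j,t}^\top(z_j-\Omega^jz_j)_t.$$
By (7), (5) and Lemma 1, the left side of (c) is at most $2d\ell_1T+4JE_g$. This proves (c).

Next, $P_{ts}=B_t^{-1}\sum_jN_{j,t}^\top\Omega^j_{ts}N_{j,s}$. By (7), (3) and (4),
$$\|\mathbf B^{1/2}\mathbf P\|^2\le\sum_j\|\Omega^j\|^2\le6J,\qquad\|\mathbf B^{1/2}\mathbf P\|_F^2\le\sum_j\|\Omega^j\|_F^2\le4J\Gamma.$$
The vector $z_{j,s}$ is a contraction applied to $h_{j,s}$ mean payoffs, so $\|z_{j,s}\|^2\le h_{j,s}$. By (7), (4) and (6),
$$\sum_{s,t}\|(\mathbf B^{1/2}\mathbf P)_{ts}\theta_s\|^2\le\sum_{j,s,t}\|\Omega^j_{ts}z_{j,s}\|^2\le2\sum_j\ell_j\sum_sh_{j,s}\lesssim\Gamma.$$
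This proves (d).

*Step 4: noise.* Put $a_j=N_{j,t}B_t^{-1}x$. By (a), $\sum_j\|a_j\|^2\le5J$. We can write $x^\top\hat\theta_t=\sum_{s<t}\beta_sy_s$, where
$$\beta_s=\rho_j^{-1}a_j^\top\Omega^j_{ts}F_{j,s}e_i$$
if $(j,i)$ is drawn in round $s$, and $\beta_s=0$ if nothing is drawn. The summands are independent. By (4),
$$|\beta_s|\le\frac{\sqrt{5J}}\kappa,\qquad\sum_s\mathbb E\beta_s^2\le\sum_j\frac{\ell_j}{\rho_j}\|a_j\|^2\le\frac{5J}\kappa.$$
Given the draw, $\mathbb E|y_s|^k\le c^kk!$ for all $k\ge2$. Bernstein's inequality in moment form (Boucheron et al., 2013, Theorem 2.10) therefore bounds the deviation of the sum by
$$O\big(\sqrt{Ju/\kappa}+\sqrt J\,u/\kappa\big)$$
with probability at least $1-2e^{-u}$. Take $u=5\log(2mMT)$ and $c_0$ large to obtain (e). ∎

## Appendix D

**Proof of Lemma 4.** We use the following form of the Hanson–Wright inequality (Rudelson and Vershynin, 2013). If $\zeta$ has independent centered entries bounded by $a$, then for every matrix $O$ and every $u\ge1$,
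$$\Pr\big(|\zeta^\top O\zeta-\mathbb E\zeta^\top O\zeta|>ca^2u\|O\|_F\big)\le2e^{-u}.$$

Let $D$ be block diagonal with the columns $\theta_t$ as its blocks. Then $\|D\|^2\le2d\le2v$. Given the owners of all rounds, $Y^i$ has mean $\tilde\vartheta=\vartheta+D\zeta$, where
$$\zeta_t=2n_0\mathbf 1\{i\text{ owns }t\}-1.$$
The entries of $\zeta$ are independent, centered and bounded by $2n_0$. We have
$$\tilde\vartheta^\top H\tilde\vartheta-\vartheta^\top H\vartheta=2\zeta^\top D^\top H\vartheta+\zeta^\top D^\top HD\zeta,$$
and $D^\top HD$ has zero diagonal.

Apply Hoeffding's inequality to the linear term. Apply Hanson–Wright to the quadratic term and to $\|HD\zeta\|^2$. With probability at least $1-\frac12(2MT)^{-4}$, all testers then satisfy
$$|\tilde\vartheta^\top H\tilde\vartheta-\vartheta^\top H\vartheta|\lesssim\sqrt v\|H\vartheta\|+v\|H\|_F,\qquad\|H\tilde\vartheta\|\lesssim\|H\vartheta\|+\sqrt v\|H\|_F.$$

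Condition on owners for which these bounds hold. The testers are now independent, since they use disjoint rounds. The blocks of $Y^i$ are independent, with covariance at most $v'I$, where $v'=16n_0^2v$. As $H$ has zero diagonal blocks, $(Y^i)^\top HY^i$ has mean $\tilde\vartheta^\top H\tilde\vartheta$ and variance at most
$$4v'\|H\tilde\vartheta\|^2+2v'^2\|H\|_F^2.$$
By Chebyshev's inequality, each tester meets the claimed bound with probability at least $3/4$. The median fails with probability at most $e^{-n_0/8}\le\frac12(2MT)^{-4}$. ∎

## Appendix E

**Proof of Lemma 5.** Let $\Gamma=\Gamma_g(t_1)+\Gamma_{g'}(t_1)$. Since $\mathbf G\preceq\mathbf B$ and $\mathbf G\preceq\mathbf B'$, Lemma 3(d) holds for both cascades with $\mathbf G$ as the weight. The matrix $H=\mathbf R^\top\mathbf R-\mathbf R'^\top\mathbf R'$ expands as
$$H=\mathbf P^\top\mathbf G\mathbf P-\mathbf P'^\top\mathbf G\mathbf P'-\mathbf G(\mathbf P-\mathbf P')-(\mathbf P-\mathbf P')^\top\mathbf G.$$
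Hence $\|H^\circ\|_F\le\|H\|_F\lesssim\sqrt\Gamma$. Also $\|\mathbf R\|,\|\mathbf R'\|\lesssim1$, so $\|H\vartheta\|\lesssim\sqrt{L+L'}$.

The matrices $\mathbf P$ and $\mathbf P'$ are strictly block lower triangular. Thus only the first two terms of the expansion have nonzero diagonal blocks. The blocks $D_s=(\mathbf P^\top\mathbf G\mathbf P)_{ss}$ are positive semidefinite. By Lemma 3(d), they satisfy $\|D_s\|\lesssim1$ and $\sum_s\theta_s^\top D_s\theta_s\lesssim\Gamma$. It follows that $\sum_s\|D_s\theta_s\|^2\lesssim\Gamma$. The same holds for $\mathbf P'$. Therefore
$$|\vartheta^\top H^\circ\vartheta-(L-L')|\lesssim\Gamma,\qquad\|H^\circ\vartheta\|\lesssim\sqrt{L+L'}+\sqrt\Gamma.$$

Lemma 4 and a union bound over at most $M^2T^2$ statistics now give
$$|Z_{g,g'}^{t_0,t_1}-(L-L')|\lesssim\Gamma+v\sqrt\Gamma+\sqrt{v(L+L')}.$$
If $\Lambda_1$ is the hidden factor, then $\Lambda_1\sqrt{v(L+L')}\le\frac12(L+L')+\frac12\Lambda_1^2v$. Since $\Gamma\ge1$, a large enough $c_1$ completes the proof. ∎

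## Appendix F

**Proof of Lemma 6.** For every model and starting round, use the variables $\omega_t$ and $\eta_t(\cdot)$ to define the estimates that its cascade would produce if it were run from that round onward. The selected cascade produces exactly these estimates. By Lemma 3(e) and a union bound, with probability at least $1-1/T$ all of them are within $\epsilon/2$ of their means, on all arms and in all covered rounds. We work on the intersection of this event with the event of Lemma 5.

*Scores.* Put $\mathcal C=\Gamma_\star+E_\star$ and $\tau=\Lambda(\mathcal C+v\sqrt{\Gamma_\star})$. Then $\operatorname{pen}_\star\le\tau$. By Lemma 3(c), the squared bias of $\star$ in every comparison is at most $\tau$. Lemma 5 and (2) give $s_\star(t)\le4\tau$ for all $t$. So the model $g$ selected in round $t$ has
$$s_g(t-1)\le8\tau.\tag{8}$$
In particular, $\Gamma_g(t-1)+v\sqrt{\Gamma_g(t-1)}\le8(\mathcal C+v\sqrt{\mathcal C})$, which implies $\Gamma_g(t-1)\le64\mathcal C$.

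*One run.* A *run* is a maximal sequence of consecutive stream rounds with the same selected model $g$. Set its last round aside, at a cost of $O(1)$. Let $[t_0,t_1]$ be the remaining part, if there is one. By Lemma 3(b), its uncovered rounds and sampling probabilities total $\lesssim\kappa\mathcal C$.

Compare $g$ with $g'=\star$ on $[t_0,t_1]$. Lemma 5, (2) and (8) give
$$
\begin{aligned}
L&\le2Z_{g,\star}^{t_0,t_1}+3L'+2\operatorname{pen}_g(t_1)+2\operatorname{pen}_\star(t_1)\\
&\le2s_g(t_1)+3L'+4\operatorname{pen}_\star(t_1)\le23\tau.
\end{aligned}
$$

Suppose the layer errs in round $t\in[t_0,t_1]$. Then $g$ covers $t$, and $|x^\top(\bar\theta_t-\theta_t)|>\epsilon/2$ for some $x\in A_t$. The cascade of $\star$ started at $t_0$ leaves $\lesssim\kappa\Gamma_\star$ rounds uncovered. In every other such round, $x^\top G_t^{-1}x\le10J$ by Lemma 3(a). By Cauchy–Schwarz, that round contributes at least $\epsilon^2/(40J)$ to $L$.

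The errors, uncovered rounds and cascade sampling probabilities of one run therefore total
$$\lesssim\kappa\mathcal C+\frac\tau{\epsilon^2}\lesssim\frac{\mathcal C\log m+v\sqrt{\Gamma_\star}}{\epsilon^2}.\tag{9}$$

*Number of runs.* The probes do not depend on the selected model, so the scores are independent of the random order. Condition on scores with $s_\star(T)\le4\tau$. The minimal exponent $e=\min_g\lceil\log_2s_g\rceil$ never decreases. It takes $\lesssim1$ values, since $\math\Gamma_\star+E_\star\le T$ and $v\le d\sqrt T$.

For fixed $e$, the set $\{g:s_g\le2^e\}$ shrinks over time. List the models in decreasing order of the time at which they leave this set. The $i$-th model can be selected at exponent $e$ only if it precedes the first $i-1$ models in the random order. This has probability $1/i$. Once selected, a model stays selected until it leaves the set. So each exponent contributes at most $1+\log M$ runs in expectation.

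*Total.* The expected number of rounds in which the selected cascade samples equals the expected sum of its sampling probabilities. The expected number of probes is at most $qT/2$. The failure events have probability at most $2/T$ and contribute $O(1)$. Combining these facts with (9) proves the lemma. ∎

## Appendix G

**Proof of Theorem 1.** Fix a model $\star$ and put $\mathcal C=\Gamma_\star+E_\star$. If $\mathcal C>T$, the bound follows from $R_T\le2T$, so assume $\mathcal C\le T$.

Give each layer its own independent copy of the noise. Only one payoff is observed per round, so this does not change the law of the interaction. A layer is unaffected by the layers after it. Conditional on all the randomness of layers $1,\dots,k-1$, the stream of layer $k$ is therefore deterministic, and Lemma 6 applies.

Let $\mathcal N_k\le T$ count the rounds that layer $k$ claims or errs in. Suppose that in some round layers $1,\dots,k-1$ neither claim nor err. By induction, the surviving set then contains an optimal arm, and all its arms have gap at most $8\epsilon_k$. Charge each round to the first layer that claims it or errs in it. A round charged to no layer has regret at most $8C/\sqrt T$. Hence
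$$R_T\le8C\sqrt T+8\sum_k\epsilon_k\,\mathbb E\mathcal N_k.$$
Lemma 6 with $q=C/(\epsilon_k\sqrt T)$ gives
$$\epsilon_k\,\mathbb E\mathcal N_k\lesssim C\sqrt T+\frac dC\sqrt{T\Gamma_\star}+\min\Big\{\epsilon_kT,\ \frac{\mathcal C\log m}{\epsilon_k}\Big\}.$$
The minimum is at most $\sqrt{T\mathcal C\log m}$, and there are $O(\log T)$ layers. ∎

**Proof of Corollary 1.** Apply Theorem 1 with $\Gamma_g\le1+p_g\log(1+KT)$ and $E_g\le1+KT\varepsilon_g^2$. ∎

**Proof of Corollary 2.** For each pair $g=(l,k)$, let $U\in\mathbb R^{n\times k}$ hold the first $k$ orthonormal eigenvectors of $\mathcal L_l$. If user $i_t$ is served in round $t$, put
$$\Phi_{g,t}=(\sqrt n\,U^\top e_{i_t})\otimes I_d.$$
Then $\Gamma_g\le1+dk\log(1+nT)$.

Let $w$ stack the rows of $U^\top\Theta/\sqrt n$. Then $\|w\|\le1$, and $\Phi_{g,t}^\top w$ is row $i_t$ of $UU^\top\Theta$. Consequently,
$$\mathbb E\,E_g\le1+\frac Tn\|\Theta-UU^\top\Theta\|_F^2\le1+\frac{T\operatorname{tr}(\Theta^\top\mathcal L_l\Theta)}{n\,\lambda_{k+1}(\mathcal L_l)}.$$
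Apply Theorem 1 conditionally on the user sequence, and then use Jensen's inequality. ∎

## Appendix H

**Proof of Theorem 2.**

*Construction.* The contexts $\xi_t$ are independent and uniform on $\{\pm b^{-1/2}\}^b$. Model 1 gives arm $a$ the feature $\mathbf 1\{a=1\}$. For $g\in\{2,\dots,K\}$, model $g$ gives it the feature $(\mathbf 1\{a=1\},\ \mathbf 1\{a=g\}\xi_t)$.

Let $\gamma>0$ be a small absolute constant, and set
$$\Delta=\gamma\min\Big\{\frac1{\sqrt b},\ \frac{(K-1)\sqrt b}{10R_0\log T}\Big\},\qquad\bar N=\min\Big\{\frac{\gamma\sqrt b}{\Delta^2\log T},\ \frac T{20}\Big\},\qquad N=\lfloor\bar N\rfloor.$$
It suffices to prove $R_1\ge\Delta T/200$. Since $R_1\ge R_0$, we may assume $R_0<\Delta T/200$.

Under the null law $\mathbb P_0$, arm 1 has mean $\Delta$ and all other arms have mean 0. Let $n_g$ count the pulls of arm $g$. Some $g\ge2$ satisfies
$$\mathbb E_0n_g\le\frac{R_0}{(K-1)\Delta}\le\frac{\bar N}{10}.$$
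Fix this $g$. Then $\mathbb P_0(n_g>N)\le1/10$.

The mixture law $\mathbb P_1$ changes the mean of arm $g$ to $\xi_t^\top w$, where $w\sim\mathcal N(0,\sigma^2I)$ and $\sigma=20\Delta$.

*Indistinguishability.* By Hoeffding's inequality, with probability at least $1-1/T$,
$$|\xi_s^\top\xi_t|\le\nu:=\sqrt{6\log T/b}\quad\text{for all }s\ne t.$$
Condition on such contexts. For small $\gamma$,
$$\beta:=N\sigma^2\nu\le400\gamma\sqrt{6/\log T}\le1/2.$$
Stop the history just before the $(N+1)$-th payoff of arm $g$ would be revealed. The event $\{n_g>N\}$ is determined by this stopped history.

Suppose arm $g$ has so far been pulled in rounds $t_1,\dots,t_i$, with payoffs $y_{t_1},\dots,y_{t_i}$. By Gaussian conditioning, under $\mathbb P_1$ its payoff in a new round $t$ has law $\mathcal N(f(t),1+s^2)$ with $s^2\le\sigma^2$. Here, for every $t\le T$,
$$f(t)=\sigma^2\sum_{l:\,t_l\ne t}\xi_t^\top\xi_{t_l}\alpha_l,\qquad\text{where }\alpha\text{ solves }\ (1+\sigma^2)\alpha_l+f(t_l)=y_{t_l}\ \text{ for all }l.$$
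Define $f_0$ like $f$, with $y_{t_l}$ in place of $\alpha_l$. Substituting for $\alpha_l$ gives $\|f\|_\infty\le\|f_0\|_\infty+\beta\|f\|_\infty$. So $\|f\|_\infty\le2\|f_0\|_\infty$.

Under $\mathbb P_0$ and for each fixed $t$, the sum $f_0(t)$ is a martingale. It has at most $N$ nonzero increments, each conditionally Gaussian with variance at most $\sigma^4\nu^2$. At any stopping time it is therefore sub-Gaussian with variance proxy $N\sigma^4\nu^2$. Taking the maximum over $t$ gives
$$\mathbb E_0\|f\|_\infty^2=O(N\sigma^4\nu^2\log T).$$

We have $\mathrm{KL}\big(\mathcal N(0,1)\,\|\,\mathcal N(f,1+s^2)\big)\le(f^2+s^4)/2$. The other arms have the same law under $\mathbb P_0$ and $\mathbb P_1$. By the chain rule, the divergence between the stopped histories is
$$O(\beta^2\log T+N\sigma^4)=O(\gamma^2).$$
For small $\gamma$, Pinsker's inequality bounds their total variation distance by $1/10$. Removing the conditioning on the contexts gives
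$$\mathbb P_1(n_g>N)\le\tfrac1{10}+\tfrac1{10}+\tfrac1{20}=\tfrac14.$$

*Regret.* In each round, $\xi_t^\top w\ge2\Delta$ with probability $\Pr(\mathcal N(0,1)\ge0.1)>0.46$. So with probability at least $(0.46-0.1)/0.9=0.4$, this holds in at least $T/10$ rounds. Also, for small $\gamma$,
$$\Pr(\|w\|>1/2)\le4b\sigma^2\le1600\gamma^2\le1/20.$$

Thus, with $\mathbb P_1$-probability at least $0.4-0.25-0.05=0.1$, three events hold together: $\|w\|\le1/2$, arm $g$ is pulled at most $T/20$ times, and arm $g$ beats every other arm by at least $\Delta$ in at least $T/10$ rounds. On their intersection the regret is at least $\Delta T/20$.

Hence some $w$ with $\|w\|\le1/2$ has expected regret at least $\Delta T/200$. That instance is realized by model $g$ with parameter $(\Delta,w)$, whose norm is at most 1. ∎
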